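# Catapults and Avalanches in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent escapes from a minimum once the step size $\eta$ exceeds $2/\lambda_{\max}$, where $\lambda_{\max}$ is the largest Hessian eigenvalue. It is then expected to catapult to a flatter minimum, and to diverge only at a much larger step size, which is $4/\lambda_{\max}$ in the solvable models. We prove that matrix factorization has no such margin uniformly in the dimension. For a perfectly conditioned depth-2 factorization of the $d\times d$ identity and $\eta\lambda_{\max}=2+C/\sqrt d$, every neighborhood of the minimizer contains an open set of initial points from which the loss tends to infinity. The cause is an avalanche of small catapults, each of which flattens one direction and sharpens another. Conversely, at every depth and every well-conditioned minimizer that is not flat, all nearby trajectories converge when $2<\eta\lambda_{\max}\le 2+c/d$. The worst-case catapult phase therefore exists in each dimension, but its width vanishes polynomially. We also show that the Hessian spectrum cannot decide whether escape may end in divergence.

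## 1 Introduction

Dynamical stability is a leading explanation for the preference of gradient descent (GD) for flat minima. A minimum with $\eta\lambda_{\max}>2$ repels nearby iterates (Wu et al., 2018). This explains why GD leaves sharp minima. To conclude that it finds flatter ones, we must also know where the escaping iterates go.

Kamber and Parhi (2025) computed $\lambda_{\max}$ at every minimizer of deep matrix factorization and used it to locate the onset of escape. In their experiments the loss spikes and GD then settles at another minimum, provided the step size is not too large. This is the catapult phase of Lewkowycz et al. (2020), which occupies the range $2<\eta\lambda_{\max}<4$ in models with one residual. A matrix problem has $d^2$ residuals, and many of them can be unstable at once. This paper addresses the following question.

> *How far can $\eta\lambda_{\max}$ exceed $2$ before escape from a minimizer can end in divergence?*

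No fixed excess is safe in all dimensions, even when all nonzero Hessian eigenvalues are equal and stable minimizers exist. Table 1 places this answer among earlier results.

**Table 1.** The outcome of escape.

| Work | Depth | Setting | Outcome for $\eta\lambda_{\max}>2$ |
|---|---|---|---|
| Lewkowycz et al. (2020) | 2 | wide network, one sample | catapult up to $4$ |
| Liang and Montúfar (2026) | 2 | scalar target, stable minimizers exist | almost-everywhere convergence up to $4$ |
| MacDonald and Vidal (2026) | $L$ | near flat minima, simple top singular value | convergence or a period-two orbit |
| Theorem 4.1 | $L$ | well-conditioned, not flat | convergence up to $2+c/d$ |
| Theorem 3.1 | 2 | $d\times d$ identity target | divergence on open sets at $2+C/\sqrt d$ |

### 1.1 Contributions

- We prove that the largest threshold on $\eta\lambda_{\max}$ that excludes divergence in all dimensions is the escape threshold $2$ itself (Theorem 3.1). The phenomenon persists under small changes of the target, and it gives arbitrarily high loss spikes at every depth (Corollary 3.2).
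- We prove that a catapult phase of width $c/d$ exists at every depth, with no assumption on eigenvalue multiplicities or on alignment of the factors (Theorem 4.1).
- At a flat minimizer with a repeated singular value, divergence occurs already for $d=2$ (Proposition 4.3).
- We give two minimizers with the same Hessian spectrum. Escape from one can diverge, while escape from the other always drives the loss to zero (Corollary 5.1).

### 1.2 Related Work

**Catapults.** After Lewkowycz et al. (2020), Zhu et al. (2024) studied catapults in quadratic models. Large-step convergence is known for scalar and rank-one factorization problems (Wang et al., 2022; Liang and Montúfar, 2026; Moon, 2026). Liang and Montúfar also treat matrix targets on an invariant set where the problem splits into scalar problems. Our avalanche uses the off-diagonal residuals that such a splitting removes.

**Edge of Stability.** Damian et al. (2023) explained the observations of Cohen et al. (2021) by self-stabilization: an oscillation lowers the curvature in its own direction. MacDonald and Vidal (2026) proved local convergence theorems of this kind for deep matrix factorization with a simple top singular value. Period-two orbits were studied by Chen and Bruna (2023) and Ghosh et al. (2025). Hofmann (2026) found a rotational instability of these orbits when two singular values are close.

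**Methods.** Linking orbits between invariant sets into a long chain is the idea behind Arnold diffusion (Arnold, 1964). Our convergence proof is modeled on the distance argument for the reflection method of Motzkin and Schoenberg (1954). It also uses convexity along group orbits, as in Kempf and Ness (1979).

## 2 Notation and Problem Setup

We write $\|\cdot\|$ for the spectral or operator norm and $|\cdot|$ for the Frobenius or Euclidean norm. A prime denotes the next iterate, except where a primed quantity is defined explicitly. The loss is
$$\mathcal L(w)=|Z|^2,\qquad Z=W_L\cdots W_1-M,\qquad w=(W_L,\dots,W_1),$$
and GD is $w'=w-\eta\nabla\mathcal L(w)$. All matrices are $d\times d$ unless stated otherwise.

Let $J$ be the derivative of $w\mapsto Z$, and put $K=JJ^*$. With $A_k=W_L\cdots W_{k+1}$ and $B_k=W_{k-1}\cdots W_1$,
$$KX=\sum_{k=1}^L A_kA_k^\top X\,B_k^\top B_k. \tag{1}$$
At a minimizer the Hessian is $2J^*J$, so $\lambda_{\max}=2\|K\|$ (Kamber and Parhi, 2025, Theorem 3.1). The least value of $\lambda_{\max}$ over all minimizers is $\lambda_{\rm flat}=2L\|M\|^{2-2/L}$ (Mulayoff and Michaeli, 2020). Minimizers attaining it are *flat*.

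**Definition 2.1.** A minimizer is *explosive* at step size $\eta$ if each of its neighborhoods contains a nonempty open set of initial points with $\mathcal L(w_t)\to\infty$. The *catapult window* $\varepsilon(w^*)$ of a minimizer $w^*$ is the supremum of the numbers $\bar\varepsilon\ge0$ with the following property: whenever $2<\eta\lambda_{\max}<2+\bar\varepsilon$, GD converges to a global minimizer from every point of some neighborhood of $w^*$.

### 2.1 Normalization

In all proofs we multiply each factor by $(2\eta)^{1/(2L-2)}$ and rescale $M$ accordingly. GD becomes $w'=w-J^*Z$, and $\eta\lambda_{\max}$ becomes $\|K\|$.

At depth 2, put $P=W_2W_2^\top$, $Q=W_1^\top W_1$ and $N=W_2W_1$. The updates $W_2'=W_2-ZW_1^\top$ and $W_1'=W_1-W_2^\top Z$ give
$$\begin{aligned}
Z'&=Z-PZ-ZQ+ZN^\top Z,\\
P'&=P-ZN^\top-NZ^\top+ZQZ^\top,\\
Q'&=Q-Z^\top N-N^\top Z+Z^\top PZ.
\end{aligned}\tag{2}$$

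## 3 Divergence at the Escape Threshold

Take $L=2$ and $M=I_d$, and consider the minimizers
$$w_a=(aI_d,\ a^{-1}I_d),\qquad a\ge1.$$
All nonzero Hessian eigenvalues at $w_a$ equal $2(a^2+a^{-2})$. For $a>1$, define
$$\gamma(a)=\frac{a^8+2a^4-1}{a^8+1}\in(1,\sqrt2\,],\qquad \kappa(a)=\frac{\log2}{\log\gamma(a)}.$$
In particular, $\kappa(a)=2$ when $a^4=1+\sqrt2$.

**Theorem 3.1.** *For every $a>1$ there are $\varepsilon_0,C>0$ such that $w_a$ is explosive whenever*
$$\eta\lambda_{\max}=2+\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0,\qquad d\ge C\varepsilon^{-\kappa(a)}.$$

The proof appears in Appendix B, and the mechanism is as follows. After normalization the target is $\sigma I$, with $\sigma=2\eta$. At a minimizer with $P=\operatorname{diag}(\ell_1,\dots,\ell_d)$, the residual $Z_{ij}$ has curvature $\ell_i+\sigma^2/\ell_j$. A catapult in $Z_{ij}$ reduces this curvature by lowering $\ell_i$ and raising $\ell_j$. Raising $\ell_j$, however, increases the curvature of $Z_{jj}$.

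If the coordinates are paired and each pair catapults once, then half of them have their excess curvature multiplied by about $\gamma(a)$. We repeat this within that half until the excess is a small constant. A second construction then raises the curvature far enough to force divergence. The main work is to realize the whole sequence along a single GD trajectory.

**Corollary 3.2.** *Let $a,\varepsilon,d$ be as in Theorem 3.1.*

1. *Every target sufficiently close to $I_d$ has, at the same step size, an explosive depth-2 minimizer with $2<\eta\lambda_{\max}<2+2\varepsilon$.*
2. *For every $L\ge3$ and $\Theta>0$, there are a depth-$L$ minimizer and a step size with $2<\eta\lambda_{\max}<2+2\varepsilon$ such that every neighborhood of the minimizer contains a nonempty open set from which the loss exceeds $\Theta|M|^2$ at some iteration.*

*Proof.* Near $w_a$, GD is invertible and $Z'=(I-K)Z+O(|Z|^2)$, with $K$ close to $(2+\varepsilon)I$. Each backward step divides $|Z|$ by at least $1+\varepsilon/2$ and has length $O(|Z|)$. So the backward orbit of any point close enough to $w_a$ converges to a minimizer with $2<\|K\|<2+2\varepsilon$. This holds uniformly under small changes of the parameters of the map.

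Choose such a point $y$ in the open divergent set $\mathcal D$ of Lemma A.1, as the proof of Theorem 3.1 permits. Membership in $\mathcal D$ is decided in finitely many steps, so it persists under small changes of $M$. The backward orbit of $y$ then proves part 1.

For part 2, take $b$ large and set $M=b^{2-L}\sigma I$. Write $W_k=b^{2-L}\hat W_k$ for the two outer layers and $W_k=b\hat W_k$ for the others. In the variables $\hat W_k$ the target is $\sigma I$, the outer layers have step size $1$, and the inner layers have step size $b^{2-2L}$. Start the outer layers at $y$ and the inner layers at $I$. The backward argument still applies. As $b\to\infty$, each finite piece of the forward orbit converges to that of $y$, whose loss is unbounded. ∎

## 4 The Catapult Window

The next theorem shows that a polynomially large dimension is necessary in Theorem 3.1.

**Theorem 4.1.** *For every $L\ge2$, $\Lambda\ge1$ and $\mu>0$ there are $c,C>0$, independent of $d$, with the following property. Let $w^*$ be a minimizer whose factors have all singular values in $[1/\Lambda,\Lambda]$, and suppose $\lambda_{\max}\ge(1+\mu)\lambda_{\rm flat}$. If*
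$$\eta\lambda_{\max}=2+\varepsilon,\qquad 0<\varepsilon\le c/d,\qquad |w_0-w^*|\le\varepsilon\sqrt d,$$
*then $|w_t-w^*|\le C\varepsilon\sqrt d$ for all $t$, and $w_t$ converges to a global minimizer.*

The proof appears in Appendix C.1. Since $\lambda_{\max}/\lambda_{\rm flat}=(a^2+a^{-2})/2$ at $w_a$, the two theorems give a two-sided bound.

**Corollary 4.2.** *For every $a>1$ there are $c,C>0$ such that, for all large $d$,*
$$c\,d^{-1}\le\varepsilon(w_a)\le C\,d^{-1/\kappa(a)}.$$
*For $a^4=1+\sqrt2$, the upper bound is $C/\sqrt d$.*

It remains to treat the flat minimizer $w_1$. When the top singular value is simple, GD slightly above the threshold stays near the flat minima and approaches a small period-two orbit (MacDonald and Vidal, 2026). This fails for a repeated singular value.

**Proposition 4.3.** *There is $\varepsilon_0>0$ such that $w_1$ is explosive for every $d\ge2$ whenever $2<\eta\lambda_{\max}\le2+\varepsilon_0$.*

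The proof appears in Appendix C.2.

## 5 Discussion

**The Hessian Does Not Determine the Outcome of Escape.** Kamber and Parhi (2025) ask for a sharpness measure that reconciles the existing ones. If such a measure is to predict divergence, it cannot be a function of the Hessian spectrum.

**Corollary 5.1.** *Let $a,\varepsilon,d$ be as in Theorem 3.1, with $\varepsilon<2a^{-4}$. At hidden width $2d$, consider*
$$w^{(1)}=\big([aI\ \ 0],\ [a^{-1}I\ \ 0]^\top\big),\qquad w^{(2)}=\big([aI\ \ 0],\ [0\ \ a^{-1}I]^\top\big),$$
*which are minimizers for the targets $I$ and $0$ respectively. Their Hessians have the same spectrum. At $\eta\lambda_{\max}=2+\varepsilon$, the first is explosive. From every point near the second, GD stays bounded and the loss tends to zero.*

*Proof.* The two points have the same $K$ and the same number of parameters. Padding the factors with zeros preserves $\mathcal D$, so $w^{(1)}$ is explosive. For the target $0$, equations (2) give
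$$P'=P-Z(2I-Q)Z^\top,\qquad Q'=Q-Z^\top(2I-P)Z.$$
Since $\varepsilon<2a^{-4}$, we have $P,Q\prec2I$ near $w^{(2)}$. Both matrices therefore decrease along the orbit. Taking traces shows $\sum_t|Z_t|^2<\infty$. ∎

**Limitations.** The divergent sets are open, but we prove no lower bound on their measure and expect it to be very small. Theorem 3.1 rules out guarantees that hold on a whole neighborhood. It does not say that a typical random perturbation diverges. The exponent in Corollary 4.2 is not determined: in the best case it lies between $1/2$ and $1$. For $L\ge3$ we obtain spikes of arbitrary height, using layers of very different scales, and do not prove divergence. Theorem 4.1 assumes square, well-conditioned factors.

## 6 Conclusion

We bounded the range of step sizes in which escape from a minimizer is guaranteed to end at another minimizer. Its width is at least $c/d$ at well-conditioned non-flat minimizers of any depth, and it can be at most $C/\sqrt d$ for the identity target. Self-stabilization in one direction can destabilize another, and these effects accumulate in high dimension. Whether random perturbations have a window of dimension-free width remains open.

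## A Dynamical Systems Background

Let $F$ be a smooth local diffeomorphism with a manifold of fixed points, and let $q$ be one of them. We use two standard facts.

**Reduction principle** (Kuznetsov, 2004, Section 5.1). Suppose no eigenvalue of $DF(q)$ transverse to the manifold has modulus one. Then, in a continuous chart centered at $q$,
$$F(c,s,u)=(c,A_ss,A_uu),$$
where $A_s$ and $A_u^{-1}$ are linear contractions.

**Strong stable curve** (Hirsch et al., 1977). Suppose $DF(q)$ has a simple real eigenvalue whose modulus is less than one and less than that of every other eigenvalue. Then there is a unique germ of an invariant $C^1$ curve through $q$ tangent to its eigenvector. The curve depends continuously on $q$ in the $C^1$ topology.

We also need an open criterion for divergence.

**Lemma A.1.** *At depth 2 and any width, suppose $\|M\|\le2$. The open set*
$$\mathcal U=\big\{\|Z\|>20,\ \ \max(\|P\|,\|Q\|)<\|Z\|^2/8\big\}$$
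*is forward invariant, and $\|Z'\|\ge\|Z\|^3/2$ on it. Hence the set $\mathcal D$ of points whose orbit enters $\mathcal U$ is open, and the loss tends to infinity from every point of $\mathcal D$.*

*Proof.* Put $z=\|Z\|$ and $p=\max(\|P\|,\|Q\|)$. Since $\|ZZ^\top Z\|=z^3$, equation (2) gives
$$z'\ge z^3-2z^2-2pz-z\ge z^3/2.$$
The factor updates give $p'\le p(1+z)^2<z^6/32\le z'^2/8$. ∎

The direct sum of a point of $\mathcal D$ and a minimizer of another block is again in $\mathcal D$. Every minimizer in the closure $\overline{\mathcal D}$ is explosive.

## B Proof of Theorem 3.1

The normalized target is $\sigma I$, where $\sigma=(2+\varepsilon)/(a^2+a^{-2})$. For small $\varepsilon_0$, $\sigma$ lies in a compact subset of $(0,1)$, and all constants below are uniform on it.

When $W_2$ is invertible, $Q=N^\top P^{-1}N$. So (2) defines a map $F$ on pairs $(P,Z)$, and $F$ commutes with orthogonal conjugation. Membership in $\mathcal D$ depends only on $(P,Z)$, and the map $w\mapsto(P,Z)$ is open. We may therefore work with pairs. We identify a minimizer $(P,0)$ with $P$ and call the eigenvalues $\ell_i$ of $P$ its *levels*.

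At a minimizer, the transverse eigenvalues of $DF$ are $1-\lambda_{ij}$, where $\lambda_{ij}=\ell_i+\sigma^2/\ell_j$. Define
$$h(u,v)=u+\sigma^2/v-2,\qquad \ell_*=1+\sqrt{1-\sigma^2}.$$
The function $\ell\mapsto h(\ell,\ell)$ vanishes at $\ell_*$ and has slope in $(0,1)$ on $[\ell_*,\infty)$.

For a finite set $S$ of levels, let $n(S)\le\infty$ be the least dimension of a minimizer in $\overline{\mathcal D}$ whose levels all lie in $S$. By taking direct sums, it suffices to prove
$$n(\{\sigma a^2\})\le C\varepsilon^{-\kappa(a)}. \tag{3}$$

### B.1 High Levels Diverge

**Lemma B.1.** *If $\ell\ge50$, then $n(\{\ell\})=1$.*

*Proof.* In dimension one, put $m=P+Q$ and $z=Z$. Then
$$z'=z(1-m+zN),\qquad m'=m(1+z^2)-4zN.$$
If $|z|\le1$, these give $|z'|\ge(m-3)|z|$ and $m'\ge m-8|z|$. Start from $(\ell,z_0)$. By induction, $m\ge40$ and $|z'|\ge37|z|$ for as long as $|z|\le1$.

Given $\delta\in(0,1)$, choose $T$ with $37^T\delta>1$. By continuity, some $z_0\in(0,\delta)$ has $\max_{t\le T}|z_t|=1$, and then $|z_T|=1$. Hence $|z_{T+1}|\ge m_T-3\ge37$ and $m_{T+1}\le2m_T+8<(m_T-3)^2/8$. This iterate lies in $\mathcal U$. ∎

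### B.2 A Single Catapult

**Lemma B.2.** *There is $x_0>0$ with the following property. Suppose $\ell_*\le u\le v\le50$ and $0<x:=h(u,v)\le x_0$. Then there are numbers $u'$ and*
$$v'=v+Gx+O(x^{21/20}),\qquad G=\frac{2\sigma^2}{u^2\lambda_{22}/\lambda_{11}+\sigma^4/v^2}, \tag{4}$$
*where the $\lambda_{ij}$ are evaluated at $\operatorname{diag}(u,v)$, such that for every $\tilde u$ near $u'$ there is a two-sided orbit of $F$ in dimension two that*

1. *stays within $O(x)$ of $\operatorname{diag}(u,v)$;*
2. *converges in forward time to $\operatorname{diag}(\tilde u,v')$;*
3. *converges in backward time to a minimizer that tends to $\operatorname{diag}(u,v)$ as $\tilde u\to u'$.*

*Proof.* We construct the orbit backward from its endpoint, because unstable residuals contract in backward time.

**Step 1: Coordinates.** Put
$$K_PX=PX+\sigma^2XP^{-1},\qquad X=K_P^{-1}Z,\qquad \tilde P=P-\sigma(X+X^\top).$$
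By (2),
$$\tilde P'=\tilde P+O(|Z|^2),\qquad Z'=(I-K_{\tilde P})Z+O(|Z|^2). \tag{5}$$
Let $p=(p_1,p_2)$ be the diagonal of $\tilde P$ and $e$ its off-diagonal entry. Put $z=Z_{12}$ and $H=h(p)$. Let $\mathsf R$ be conjugation by $\operatorname{diag}(1,-1)$. Since $F$ commutes with $\mathsf R$, the coefficients of $z^2$ in (5) are diagonal matrices when $e=0$.

We compute the coefficient of $z^2$ in $p'$ when $H=0$. Take $P=\operatorname{diag}(p)$ and $Z=zE_{12}$, where the $E_{ij}$ are matrix units. Up to $O(z^3)$,
$$\begin{aligned}
P'&=P-\sigma z(E_{12}+E_{21})-p_1z^2E_{11},\\
Z'&=-zE_{12}-(\sigma/p_1)z^2E_{11},\\
(K_{P'}-K_P)\big(-\tfrac z2E_{12}\big)&=\tfrac{\sigma}{2}z^2E_{22}-\tfrac{\sigma^3}{2p_1p_2}z^2E_{11}.
\end{aligned}$$
Solving $K_{P'}X'=Z'$ gives $X'_{kk}=-\sigma z^2/(2\lambda_{kk})+O(z^3)$. The coefficient is therefore $(-p_1^2/\lambda_{11},\ \sigma^2/\lambda_{22})$. Let $g$ be the value of this expression at $(u,v)$, and put $\omega=-\nabla h(u,v)\cdot g>0$. Then $G=2g_2/\omega$.

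Next, remove the $z^2$ terms from $Z'$ by setting
$$Y=\big(Z_{11}-c_1(p)z^2,\ Z_{21},\ Z_{22}-c_2(p)z^2\big).$$
Here $c_k$ is the coefficient of $z^2$ in $Z'_{kk}$ divided by $(1-\lambda_{12})^2-(1-\lambda_{kk})$. This divisor is bounded away from zero.

Denote the preceding iterate by a superscript minus. When $|p-(u,v)|=O(x)$,
$$\begin{aligned}
p^-&=p-gz^2+O(xz^2)+\mathcal R,& z^-&=-z/(1+H)+\mathcal R,\\
e^-&=e+\mathcal R,& Y_{ij}^-&=-Y_{ij}/(\lambda_{ij}(p)-1)+\mathcal R,
\end{aligned}\tag{6}$$
where each $\mathcal R$ is $O\big((|z|+|Y|)(|e|+|Y|+z^2)\big)$.

**Step 2: Endpoints.** Let $\mathcal B$ be the closed disk of radius $x^{21/20}$ about $(u,v)$. For $\hat p\in\mathcal B$, define
$$q(\hat p)=\hat p+2h(\hat p)g/\omega.$$
Then $h(q)=-h(\hat p)+O(x^2)<0$ and $q_1<q_2$. So $\lambda_{12}$ is strictly the smallest of the $\lambda_{ij}$ at $\operatorname{diag}(q)$, and this minimizer has a strong stable curve tangent to the $z$-axis.

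Put $\chi=(|e|+|Y|)/|z|$. Take a point on the curve with $z\ne0$, close enough to $\operatorname{diag}(q)$ that $\chi\le x$ and $|z|+|p-q|\le x^2$. We claim that its backward orbit converges to a minimizer
$$P_\infty=\operatorname{diag}(\hat p)+O(x^{11/10}). \tag{7}$$

**Step 3: The backward orbit.** Put $\tau=\sqrt\omega\,|z|$ and $\zeta=H+i\tau$. Iterate backward until $H\ge0$, and then for $n_1=\lceil\log(1/x)/(10x)\rceil$ further steps. We show by induction that throughout this time
$$\chi\le x^{1/2},\quad x/2\le|\zeta|\le2x,\quad |p-(u,v)|\le(1+3|g|/\omega)x,\quad p_2\ge\ell_*. \tag{8}$$

Under (8), $\mathcal R=O(z^2(\chi+x))$. So (6) gives
$$H^-=H+\tau^2\big(1+O(x^{1/2})\big),\qquad \tau^-=\tau\big(1-H+O(x^{3/2})\big).$$
Consequently,
$$\zeta^-=\zeta\big(1-i\tau+O(x^{1/2}\tau)\big).$$
Each step lowers $\psi=\arg\zeta\in(0,\pi)$ by $\tau(1+O(x^{1/2}))$. It follows that $\sum\tau\le4$, and then
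$$|\zeta|=h(\hat p)+O(x^{3/2}),\qquad p=\hat p+\frac{h(\hat p)-H}{\omega}\,g+O(x^{3/2}). \tag{9}$$
These recover the last three conditions in (8), because $g_2>0$ and $v-\ell_*\ge h(v,v)\ge x$.

For the first condition, compare the multipliers in (6). If $p_1\le p_2$, every $\lambda_{ij}(p)$ is at least $2+H$. If $p_1>p_2\ge\ell_*$, then $H\ge p_1-p_2$ and every $\lambda_{ij}(p)$ is at least $2-H$. In both cases, with $H_+=\max(H,0)$,
$$\chi^-\le(1+3H_++C\tau)\chi+Cx\tau.$$
Our stopping rule gives $\sum H_+\le\frac19\log(1/x)$. Hence $\chi=O(x^{2/3})$, which closes the induction for small $x_0$.

We now have $\psi^-=\psi-(1+o(1))x\sin\psi$, uniformly as $x\to0$. So $H$ reaches zero in finite time, and afterward $\psi^-\le(1-x/2)\psi$. At the stopping time, $\psi=O(x^{1/20})$. By (8) and (9), at that time
$$|Z|=O(x^{21/20}),\qquad \tilde P=\operatorname{diag}(\hat p)+O(x^{11/10}).$$

While $\tilde P$ is within $o(x)$ of $\operatorname{diag}(u,v)$, we have $K_{\tilde P}\succeq(2+x/2)I$. So from this time on, (5) gives $|Z^-|\le(1-x/4)|Z|$. The total further change in $\tilde P$ is $O(x^{21/10}/x)=O(x^{11/10})$. This proves (7). The uniform contraction also shows that $P_\infty$ depends continuously on the starting point.

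**Step 4: Reaching $\operatorname{diag}(u,v)$ exactly.** Fix a sufficiently small $z_0>0$. On the strong stable curve of $\operatorname{diag}(q(\hat p))$, let $y_0$ be the point with $z=z_0$, and put $y_1=\mathsf RF(y_0)$. The curve is invariant under $\mathsf R$ by uniqueness. Both $F$ and $\mathsf R$ reverse the sign of $z$, so $y_1$ lies on the same half of the curve as $y_0$. Join them along the curve by points $y_\theta$, $0\le\theta\le1$, depending continuously on $(\hat p,\theta)$.

Let $\Phi(\hat p,\theta)$ be the diagonal of the backward limit of $y_\theta$, minus $(u,v)$. Let $e_\infty(\hat p,\theta)$ be the off-diagonal entry of that limit. By symmetry,
$$\Phi(\cdot,1)=\Phi(\cdot,0),\qquad e_\infty(\cdot,1)=-e_\infty(\cdot,0).$$
By (7), $\Phi(\cdot,\theta)$ has no zero on $\partial\mathcal B$ and has Brouwer degree one.

Suppose $\Phi$ and $e_\infty$ had no common zero. Let $k_\pm(\theta)$ be the degree of $\Phi(\cdot,\theta)$ on the part of the open disk where $\pm e_\infty(\cdot,\theta)>0$. Additivity gives $k_++k_-=1$. Homotopy invariance, with varying domain, makes both degrees constant in $\theta$. But $k_+(1)=k_-(0)$, so $2k_+=1$, which is impossible.

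At a common zero, set $(u',v')=q(\hat p)$. This gives (4). The map $q$ has Jacobian determinant $-1+O(x)$, so it is locally invertible. Continuity of $P_\infty$ gives the statement for $\tilde u$ near $u'$. ∎

We have $\lambda_{22}\ge\lambda_{11}$ and $u^2+\sigma^4/v^2\ge(u+\sigma^2/v)^2/2>2$, so $G<\sigma^2$. After decreasing $x_0$, there are constants $0<G_-<G_+<1$ such that
$$G_-x\le v'-v\le G_+x. \tag{10}$$

### B.3 Linking Catapults

**Lemma B.3.** *Let $S$ have minimum $u$ and maximum $v$, with $u,v,v'$ as in Lemma B.2. Then $n(S)\le2\,n(S\cup\{v'\})$.*

*Proof.* Let $P_0\in\overline{\mathcal D}$ be a diagonal minimizer of dimension $n$ with levels in $S\cup\{v'\}$. Let $m$ be the multiplicity of $v'$. We may assume $m\ge1$.

By (10), $h(u,v')\ge x-(v'-v)>0$. So every $\lambda_{ij}$ at $P_0$ exceeds $2$. Choose points $b_k\in\mathcal D$ tending to $P_0$. By the reduction principle, their entire backward orbits lie in neighborhoods of $P_0$ that shrink as $k\to\infty$.

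Choose $\tilde u$ near $u'$ so that no $\lambda_{ij}$ equals $2$ at $P_1=P_0\oplus\tilde uI_m$. This excludes finitely many values. The points $b_k\oplus\tilde uI_m$ belong to $\mathcal D$, and their backward orbits stay near $P_1$. In the reduction chart at $P_1$, they therefore have coordinates $(c_k,0,u_k)\to0$.

Let $(0,s,0)$ be any point near the origin of this chart. Since $\mathcal D$ is open, $(c_k,A_s^ts,u_k)\in\mathcal D$ for all large $t$. Its preimage $(c_k,s,A_u^{-t}u_k)$ is then in $\mathcal D$ too. Letting $t\to\infty$ and then $k\to\infty$ shows that $(0,s,0)\in\overline{\mathcal D}$. Thus every orbit converging to $P_1$ eventually lies in $\overline{\mathcal D}$.

Take the direct sum of $m$ copies of the orbit in Lemma B.2 and the remaining levels of $P_0$, held fixed. Up to a permutation, this orbit converges to $P_1$.

The map $F$ is a local diffeomorphism along it. Indeed, the orbit stays within $O(x)$ in spectral norm of a minimizer with levels in $S$, where all $\lambda_{ij}>2$. At that minimizer $DF$ is block triangular with diagonal blocks $I$ and $I-K$, and it has a bounded inverse. By (2), the change in $DF$ along the orbit has norm $O(x)$, independently of the dimension.

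Since $F^{-1}(\mathcal D)\subseteq\mathcal D$, the whole orbit lies in $\overline{\mathcal D}$, and so does its backward limit. Let $\tilde u\to u'$. We obtain a minimizer in $\overline{\mathcal D}$ with levels in $S$ and dimension $n+m\le2n$. ∎

### B.4 The Avalanche

**From a small constant excess to divergence.** Let $\ell_0>\ell_*$ satisfy $\xi:=h(\ell_0,\ell_0)\le(1-G_+)x_0$. Suppose $\ell_0<\dots<\ell_k<50$ have been constructed. Let $i(k)$ be the least $i\le k$ with $h(\ell_i,\ell_k)\ge\xi$. It exists because $i=k$ qualifies, and it is nondecreasing in $k$. Put
$$\xi_k=h(\ell_{i(k)},\ell_k),\qquad S_k=\{\ell_{i(k)},\dots,\ell_k\},$$
and let $\ell_{k+1}$ be the number $v'$ that Lemma B.2 assigns to $(\ell_{i(k)},\ell_k)$.

We check that the lemma applies. If $i(k)=0$, then $\xi_k\le\xi$. If $i=i(k)\ge1$, minimality and (10) give
$$\xi_k<\xi+\ell_i-\ell_{i-1}\le\xi+G_+\xi_{i-1}.$$
By induction, $\xi_k\le\xi/(1-G_+)\le x_0$.

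Since $S_{k+1}\subseteq S_k\cup\{\ell_{k+1}\}$, Lemma B.3 gives $n(S_k)\le2n(S_{k+1})$. Each step raises the top level by at least $G_-\xi$. We stop when it reaches $50$ and apply Lemma B.1. This yields
$$n(\{\ell_0\})\le2^{\,1+50/(G_-\xi)}. \tag{11}$$

**From excess $\varepsilon$ to a small constant excess.** Put $v_0=\sigma a^2$. Obtain $v_{k+1}$ from Lemma B.2 with $u=v=v_k$, and put $\varepsilon_k=h(v_k,v_k)$, so that the sequence starts at $\varepsilon$. The ratio $\rho_k=\sigma^2/v_k^2$ equals $a^{-4}+O(\varepsilon_k)$, and here $G=2\rho_k/(1+\rho_k^2)$. By (4),
$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=1+\frac{2\rho_k(1-\rho_k)}{1+\rho_k^2}+O(\varepsilon_k^{1/20})=\gamma(a)+O(\varepsilon_k^{1/20}).$$

Fix $\xi_*\le(1-G_+)x_0/2$ so small that this ratio lies in $[(1+\gamma(a))/2,\,2]$ whenever $\varepsilon_k\le\xi_*$. Assume $\varepsilon<\xi_*$, and stop at the first $T$ with $\varepsilon_T\ge\xi_*$. The excess grows geometrically, so the errors $\varepsilon_k^{1/20}$ have a bounded sum. Hence
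$$T\le\frac{\log(1/\varepsilon)}{\log\gamma(a)}+O(1).$$
Lemma B.3 gives $n(\{v_0\})\le2^Tn(\{v_T\})$. Since $\xi_*\le\varepsilon_T\le2\xi_*$, inequality (11) bounds $n(\{v_T\})$ by a constant. This proves (3) and Theorem 3.1. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

Constants depend only on $L,\Lambda,\mu$, and normalization changes lengths by a bounded factor. For a tuple $b$ of matrices, $\|b\|$ is the largest spectral norm of its entries. A subscript $*$ denotes evaluation at $w^*$, and $r=|w-w^*|$.

For $r$ below a small constant, (1) gives $cI\preceq K\preceq CI$. The derivatives of $Z$ are sums of matrix products. Each such product is bounded by taking the Frobenius norm of one argument and the spectral norms of the others. The Taylor remainders below are therefore independent of $d$.

**Step 1: A flattening direction.** Let $M=U\Sigma V^\top$. The minimizer $(U\Sigma^{1/L},\Sigma^{1/L},\dots,\Sigma^{1/L}V^\top)$ is flat, by (1). It has the form $(g_kW_k^*g_{k-1}^{-1})_k$, where $g_0=g_L=I$ and all $\|g_k^{\pm1}\|$ are bounded. Write $(g_k^\top g_k)^{1/2}=e^{S_k}$, and consider the curve of minimizers $W_k(s)=e^{sS_k}W_k^*e^{-sS_{k-1}}$. Along it,
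$$\langle X,K(s)X\rangle=\sum_k\big|e^{-sS_k}A_k^\top XB_k^\top e^{sS_{k-1}}\big|^2,$$
with $A_k$ and $B_k$ evaluated at $w^*$. This is a nonnegative combination of exponentials in $s$, so it is convex.

The point at $s=1$ is flat, because orthogonal changes of hidden basis preserve $K$. Thus the initial velocity $v$ of the curve satisfies
$$J_*v=0,\qquad \|v\|\le C,\qquad |v|\le C\sqrt d,\qquad DK_*[v]\preceq\frac{2+\varepsilon}{1+\mu}I-K_*. \tag{12}$$

**Step 2: Motion along the minimizers.** Put
$$X=K^{-1}Z,\qquad \theta=w-w^*-J^*X,\qquad Y=(2I-K_*)Z.$$
Then $|Z|,|\theta|=O(r)$, and $J\theta=J(w-w^*)-Z=O(r^2)$. We have the identity
$$\theta'-\theta=-(J'-J)^*X'-J^*(X'-X+Z).$$
Here $X'-X+Z=O(|Z|^2)$ and $X'=-\frac12Z+O(|Y|+r|Z|)$. Also, for every direction $b$,
$$(J'-J)b=-D^2Z[b,J^*Z]+O(\|b\||Z|^2),\qquad \langle Z,DK[b]Z\rangle=2\langle D^2Z[b,J^*Z],Z\rangle.$$
Hence $|\theta'-\theta|=O(|Z|^2)$, and
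$$\langle b,\theta'-\theta\rangle=-\tfrac14\langle Z,DK_*[b]Z\rangle+O\big(\|b\|(|Y||Z|+r|Z|^2)+|Jb||Z|^2\big). \tag{13}$$
Take $b=v$, and use (12) and $Jv=O(r)$. For small $r$ and $\varepsilon$, Young's inequality gives
$$\langle v,\theta'-\theta\rangle\ge c_1|Z|^2-C_1|Y|^2. \tag{14}$$

**Step 3: An energy.** Since $w-w^*=\theta+J_*^*K_*^{-1}Z+O(r^2)$, Taylor expansion gives
$$Z'=-Z+Y-DK_*[\theta]Z+\mathsf q(Z)+O(r^2|Z|),$$
where $\mathsf q$ is a fixed bounded quadratic map. Put $T(Z)=\langle Z,\mathsf q(Z)\rangle$, which is a cubic form. Up to errors $O(r|Y||Z|+r^2|Z|^2)$,
$$\begin{aligned}
|Z'|^2-|Z|^2&=-\langle K_*Z,Y\rangle+2\langle Z,DK_*[\theta]Z\rangle-2T(Z),\\
T(Z')-T(Z)&=-2T(Z),\\
|\theta'|^2-|\theta|^2&=-\tfrac12\langle Z,DK_*[\theta]Z\rangle.
\end{aligned}$$
The last line follows from (13) with $b=\theta$.

Define $\mathcal E=4|\theta|^2+|Z|^2-T(Z)$. It is comparable to $r^2$ for small $r$. The spectrum of $K_*$ lies in $[c,2+\varepsilon]$, so $\langle K_*Z,Y\rangle\ge c|Y|^2-C\varepsilon|Z|^2$. Combining the three increments and applying Young's inequality gives
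$$\mathcal E'-\mathcal E\le-c_2|Y|^2+C_2(\varepsilon+r^2)|Z|^2. \tag{15}$$

**Step 4: Convergence.** Put $\mathcal V=\mathcal E-C_3\varepsilon\langle v,\theta\rangle$, with $C_3=(2C_2+1)/c_1$. If $r^2\le\varepsilon$ and $\varepsilon$ is small, then (14) and (15) give
$$\mathcal V'-\mathcal V\le-\varepsilon|Z|^2.$$
Moreover, $|\mathcal V-\mathcal E|\le C\varepsilon\sqrt d\,r$. So initially $\mathcal V=O(\varepsilon^2d)$, and this upper bound on $\mathcal V$ forces $r\le C\varepsilon\sqrt d$. That radius is less than $\sqrt\varepsilon$ when $\varepsilon d$ is below a small constant. One step increases $r$ by at most a constant factor, so the estimates remain valid at the next iterate. By induction, $r\le C\varepsilon\sqrt d$ at all times.

It follows that $\mathcal V$ is bounded below and $\sum_t|Z_t|^2<\infty$. Thus $Z_t\to0$, and $\theta_t$ converges because $|\theta'-\theta|=O(|Z|^2)$. Therefore $w_t$ converges to a global minimizer. ∎

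### C.2 Proof of Proposition 4.3

By taking direct sums, it suffices to treat $d=2$. The normalized target is $\sigma I$ with $\sigma>1$, and $\delta=\sigma^2-1$ is small. Identify scaled rotations with complex numbers. The set $W_2=W_1=\xi\in\mathbb C$ is invariant, and $w_1$ is the point $\xi=\sqrt\sigma$.

Put $s=|\xi|^2-1$ and $c=\cos(2\arg\xi)$. GD reads
$$\operatorname{Re}\xi'=(\sigma-s)\operatorname{Re}\xi,\qquad \operatorname{Im}\xi'=-(\sigma+s)\operatorname{Im}\xi.$$
Hence
$$s'=\delta+s\,\phi,\qquad \phi=\sigma^2+(1+s)(s-2\sigma c).$$
When $s\ge0$, the quantity $c$ does not increase, and $|\operatorname{Im}\xi|$ grows by a factor of at least $\sigma$. Put $c_*=(1+\sigma^4)/(2\sigma^3)$, which is less than $1$ for small $\delta$. Then $s=0$ maps to $\delta$, and $s=\delta$ maps to $2\sigma^3\delta(c_*-c)$.

**Forward orbit.** Start with $\operatorname{Re}\xi>0$, $s=0$ and $c=c_*$. For small $\delta$, the following hold.

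- While $0.6\le c\le c_*$, the map $s\mapsto s'$ is decreasing on $[0,\delta]$ and preserves that interval.
- While $0.4\le c<0.6$, we have $|\phi|\le1/4$ on $[0,2\delta]$, so that interval is preserved.
- Once $c<0.4$, we have $\phi>0$ for every $s\ge0$.

So $s\ge0$ at all times, and $|\xi_t|\to\infty$. Since $\|P\|=\|Q\|=|\xi|^2$ and $\|Z\|\ge|\xi|^2-\sigma$, the starting point lies in $\mathcal D$.

**Backward orbit.** Every point $\xi'$ of the region
$$\mathcal R=\{\operatorname{Re}\xi>0,\ 0\le s\le\delta,\ c\ge c_*\}$$
has a preimage in $\mathcal R$. For each $s\in[0,\delta]$, take the point of modulus $\sqrt{1+s}$ whose image lies on the ray through $\xi'$. This point has $c\ge c_*$. Its image has $s'=\delta$ when $s=0$, and $s'\le0$ when $s=\delta$. The intermediate value theorem gives the preimage.

Our starting point therefore has a backward orbit in $\mathcal R\cap\mathcal D$, along which $\operatorname{Im}\xi\to0$. Its limit set is a compact subset of the real interval $[1,\sigma]$, mapped onto itself by $\xi\mapsto\xi(1+\sigma-\xi^2)$. This map is decreasing on $[1,\sigma]$, so it exchanges the minimum $\xi_-$ and the maximum $\xi_+$ of the limit set. Hence
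$$\frac{\xi_+}{\xi_-}-\frac{\xi_-}{\xi_+}=\xi_+^2-\xi_-^2.$$
If $\xi_-<\xi_+$, this forces $\xi_-\xi_+=1$, which contradicts $\xi_-\ge1$. So the limit set is the fixed point $\sqrt\sigma$, and $w_1\in\overline{\mathcal D}$. ∎
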